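# The Pickup and Delivery Problem: Obstructions and Their Separation

Claude

*Autonomous unpublished manuscript*

**Abstract—**A family of vertex sets is an obstruction if no feasible route of the single vehicle, symmetric pickup and delivery problem visits each of its sets consecutively. Every obstruction gives a valid inequality. We show that, over the subtour polytope, all these inequalities follow from five classes: precedence constraints, generalized order constraints, and certain combs with one, two or three teeth. For large problems none of the last four classes can be dropped, and the class with one tooth contains a facet. The relaxation defined by all obstructions can be separated in polynomial time and has an extended formulation of polynomial size.

**Keywords—**Integer programming, Pickup and delivery problem, Consecutive ones, Separation.

## 1. INTRODUCTION

In the Pickup and Delivery Problem (PDP), a vehicle must visit the origin of each customer before his destination. It is a Traveling Salesman Problem (TSP) with precedence conditions.

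Ruland and Rodin [1] strengthened the subtour relaxation of the PDP with precedence, generalized order and order matching constraints. Their three validity proofs rest on one argument. A tour that violates the inequality must visit certain sets consecutively, and this forces it to deliver some customer before picking him up. We ask how far this argument can go. Which inequalities does it prove when the sets may be arbitrarily many and may overlap in any way? Can all of them be enforced at once?

We answer both questions. Theorem 5.1 reduces all such inequalities, over the subtour polytope, to five explicit classes. Section 6 shows that the classes beyond the precedence constraints are all needed for large problems, and it exhibits a facet that we have not found in earlier work. It also shows that the smallest generalized order constraint has Chvátal rank at least linear in the number of customers. Section 7 gives polynomial separation algorithms for the whole family, and for the generalized order constraints with any number of sets.

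Directed forms of the generalized order constraints appear in [2]. Cordeau [3] and Dumitrescu et al. [4] added further classes, including order matching constraints with larger teeth, and separated many of them heuristically. Extended formulations of the directed problem enforce some related inequalities [5,6]. We know of no earlier completeness theorem for this kind of inequality under precedence conditions.

For the TSP, Applegate, Bixby, Chvátal and Cook [7] find violated combs by testing sets for consecutiveness, and the reasoning behind inequality (5) below is theirs. The underlying combinatorics is due to Tucker [8] and to Booth and Lueker [9]. Klavík et al. [10] decide whether a PQ-tree can be reordered to respect a partial order, and the two cases in the proof of Theorem 5.1 follow their two tests. Our task is to replace a failed test by a standard inequality without increasing the total slack.

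## 2. OBSTRUCTION INEQUALITIES

We use the notation of [1]. There are $n\ge2$ customers. The vertex set $V$ consists of the depots $+0,-0$ and the *stops* $+i,-i$ for $i=1,\dots,n$. The graph $G_n=(V,E)$ has all edges between stops, together with $(+0,-0)$, $(+0,+i)$ and $(-0,-i)$.

A *feasible route* is a Hamiltonian cycle through $(+0,-0)$ whose path from $+0$ to $-0$ meets each $+i$ before $-i$. The convex hull of the feasible routes is $\mathrm{PDP}(G_n)$.

Write $x(U)$ for the weight of the edges inside $U$, and $x([U:\bar U])$ for the weight of those leaving it. The *subtour polytope* $Q_n$ consists of the $x\ge0$ with

$$x(+0,-0)=1,\qquad x(\delta(v))=2\quad(v\in V),\tag{1}$$

for which every nonempty proper subset $U$ has nonnegative *slack*

$$\sigma(U)=\tfrac12x([U:\bar U])-1=|U|-1-x(U).\tag{2}$$

Note that $\sigma(U)=\sigma(\bar U)$, and that single vertices and $\{+0,-0\}$ have slack zero. For a family $\mathcal F$ of such sets, put $\sigma(\mathcal F)=\sum_{U\in\mathcal F}\sigma(U)$.

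Two sets $A,B$ *cross* if their four *corners* $A\cap B$, $A\setminus B$, $B\setminus A$ and $\overline{A\cup B}$ are nonempty. For $x\in Q_n$ and crossing $A,B$, the usual cut inequalities give

$$\sigma(A\cap B)+\sigma(A\cup B)\le\sigma(A)+\sigma(B),\qquad \sigma(A\setminus B)+\sigma(B\setminus A)\le\sigma(A)+\sigma(B).\tag{3}$$

So every corner has slack at most $\sigma(A)+\sigma(B)$. It also follows that

$$\sigma(A\cup B)\le\sigma(A)+\sigma(B)\quad\text{whenever }A\cap B\ne\emptyset\text{ and }A\cup B\neq V.\tag{4}$$

A set is *consecutive* in a cyclic order if it occupies one unbroken stretch. On a route, $\sigma(U)$ is a nonnegative integer, and it is zero exactly when $U$ is consecutive.

A family $\mathcal F$ is an *obstruction* if there is no feasible route on which all its members are consecutive. Equivalently, the *obstruction inequality*

$$\sigma(\mathcal F)\ge1\tag{5}$$

is valid for $\mathrm{PDP}(G_n)$. Let $\mathrm{OBS}(G_n)$ be the set of points of $Q_n$ that satisfy every obstruction inequality.

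## 3. FIVE CLASSES OF OBSTRUCTIONS

### 3.1. Precedence and Generalized Order Constraints

The following two classes are Theorems 5.2 and 6.2 of [1], written in terms of slack.

- A *precedence constraint* is $\sigma(U)\ge1$, where $+0,-i\in U$ and $-0,+i\notin U$ for some customer $i$.
- A *generalized order constraint* is $\sum_{l=1}^m\sigma(U_l)\ge1$. Here $m\ge2$, the sets $U_l$ are disjoint and contain no depot, and $+i_l,-i_{l+1}\in U_l$ for some customers $i_1,\dots,i_m$, with indices taken modulo $m$.

### 3.2. Combs

A *comb* consists of a *handle* $H$ and pairwise disjoint *teeth* $T_1,\dots,T_k$, each of which crosses $H$. The *atoms* of a family are the classes of vertices that belong to the same members.

Suppose all members of a comb are consecutive in a cyclic order. Each tooth then straddles exactly one of the two boundaries of $H$, and different teeth straddle different boundaries. Hence $k\le2$, and every comb with three teeth is an obstruction. This is the classical comb inequality with three teeth.

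For $k=1,2$, the same observation shows that the atoms are consecutive and appear, up to reversal, in the cyclic order

$$T_1\setminus H,\quad T_1\cap H,\quad H\setminus T_1,\quad\overline{H\cup T_1}$$

or, respectively,

$$T_1\setminus H,\quad T_1\cap H,\quad H\setminus(T_1\cup T_2),\quad T_2\cap H,\quad T_2\setminus H,\quad\overline{H\cup T_1\cup T_2}.\tag{6}$$

The third and sixth sets in (6) may be empty.

Suppose a comb with one or two teeth has both depots in one atom $A_0$, and let $A_0,A_1,\dots,A_r$ be its atoms in cyclic order. The comb is *opposed* if there are customers $i,j$ with

$$+i\in A_p,\quad -i\in A_q,\quad -j\in A_{p'},\quad +j\in A_{q'},\qquad 1\le p<q,\quad 1\le p'<q'.\tag{7}$$

A route on which the members are consecutive passes through $A_1,\dots,A_r$ in this order or in reverse. It therefore violates the precedence condition of $j$ or of $i$. So opposed combs are obstructions.

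The order matching constraints of [1] are opposed combs with the two teeth $\{+i,-i\}$ and $\{+j,-j\}$. The opposed comb with $H=\{+1,-1,-2\}$ and the single tooth $\{+2,-1,-2\}$ gives

$$x(+1,-1)+x(+1,-2)+x(+2,-1)+x(+2,-2)+2x(-1,-2)\le3.\tag{8}$$

## 4. REDUCTION OF CROSSING FAMILIES

Fix $x\in Q_n$. A family is *connected* if the graph joining its crossing members is connected. A connected family with at least two members has a member whose removal leaves it connected.

Consider any cyclic order of $V$, not necessarily a route. A *gap* is a position between two neighboring vertices. A consecutive set and its complement determine a *chord*, whose *ends* are the two gaps that bound them.

Two chords cross exactly when their four ends are distinct and alternate. In that case, any chord joining an end of one to an end of the other is a corner. The gaps other than the ends of a chord form its two *sides*. The *closure* of a side includes the two ends.

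**LEMMA 4.1.** *Let $\mathcal F$ be a connected family of chords.*

*(a) If $\mathcal F$ has ends on both sides of a chord $C$, then some member crosses $C$.*

*(b) The atoms of $\mathcal F$ are the stretches between its successive ends.*

PROOF. If no member crosses $C$, each member lies in the closure of one side. The members with an end on the first side then cross none of the others, and both groups are nonempty. This contradicts connectedness.

For (b), no member separates two vertices of one stretch. If $u,v$ lie in different stretches, both arcs between them contain ends. If no member separated $u$ from $v$, each member would have both ends on one of these arcs, and $\mathcal F$ would again be disconnected. ∎

The next lemma is the main step. It shrinks a family while keeping prescribed ends.

**LEMMA 4.2.** *Let $\mathcal F$ be a connected family of chords, and let $Z$ be a set of at least two of its ends. There is a connected family $\mathcal F'$ of at most $|Z|-1$ chords with*

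$$Z\subset\operatorname{ends}(\mathcal F')\subset\operatorname{ends}(\mathcal F),\qquad\sigma(\mathcal F')\le\sigma(\mathcal F).$$

*If $|Z|$ is three or four, $\mathcal F'$ may be taken to be a comb with one or two teeth.*

PROOF. We use induction on $|\mathcal F|$. A single chord needs no change. Otherwise choose $C$ so that $\mathcal F-C$ is connected. Call an end of $C$ *private* if it lies in $Z$ and is an end of no other member.

*No private end.* Apply the induction hypothesis to $\mathcal F-C$ and $Z$.

*Two private ends.* If $|Z|=2$, take $C$ alone. Otherwise one side of $C$ contains a point of $Z$, and a member crossing $C$ has an end $u$ on the other side. Remove the ends of $C$ from $Z$ and add $u$. Apply the induction hypothesis to $\mathcal F-C$ and this set, obtaining at most $|Z|-2$ chords. Now add $C$. The result is connected by Lemma 4.1(a).

*One private end $z$.* If both sides of $C$ meet $Z$, apply the induction hypothesis to $\mathcal F-C$ and $Z-z$, and add $C$ as before. So assume that a side $I$ of $C$ misses $Z$.

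Suppose some members other than $C$ have both ends in the closure of $I$, and delete them all. A surviving member that crossed a deleted one has one end in $I$ and the other outside its closure, so it crosses $C$. Hence the surviving family is connected. Its ends still include $Z$, and the induction hypothesis applies.

If there are no such members, every member with an end in $I$ crosses $C$. Let $u$ be the end in $I$ nearest to $z$, and let $D=(u,v)$ be a member with that end. Replace $C$ and $D$ by their corner $(z,v)$. By (3), the total slack does not increase.

No member of $\mathcal F-C$ has an end at $z$ or between $z$ and $u$. Thus every member of $\mathcal F-C$ that crossed $D$ crosses $(z,v)$, and the new family is connected. No point of $Z$ is lost: $u\notin Z$, and the other end of $C$, if it lies in $Z$, is an end of a member other than $C$ and $D$. The induction hypothesis applies again.

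For the last statement, $\mathcal F'$ has two or three chords. Two crossing chords form a comb with one tooth. Three pairwise crossing chords can be written $(g_0,g_3),(g_1,g_4),(g_2,g_5)$, with the ends in cyclic order. By (3), the first two may be replaced by $(g_1,g_3)$ and $(g_4,g_0)$.

We are left with one chord crossed by two others that do not cross each other. Representing those two by disjoint sets gives a comb with two teeth. ∎

Four vertices are *alternating* for a set $U$ if they lie in different atoms of $\mathcal F$ and, in cyclic order, lie alternately inside and outside $U$.

**LEMMA 4.3.** *Suppose $x$ satisfies all comb inequalities with three teeth. If $\mathcal F$ is a connected family of chords and $U$ has four alternating vertices, then $\sigma(\mathcal F)+\sigma(U)\ge1$.*

PROOF. Let the vertices be $a,b,c,d$, with $a,c\in U$. Let $Z$ contain one end from each of the four arcs between them. By Lemmas 4.1(b) and 4.2, we may assume that $\mathcal F$ is a comb with one or two teeth.

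*One tooth.* After complementing, the two members $A,B$ meet $\{a,b,c,d\}$ in $\{a,b\}$ and $\{b,c\}$. Consider the four sets

$$(A\cap U)\setminus B,\qquad(A\cap B)\setminus U,\qquad(B\cap U)\setminus A,\qquad\overline{A\cup B\cup U}.$$

They contain $a,b,c,d$, respectively, so their cutsets have total weight at least 8.

An edge joining two of these sets lies in two of the cutsets of $A,B,U$. An edge with exactly one endpoint in their union lies in at least one. So the cutsets of $A,B,U$ also have total weight at least 8, which is the claim. This is the known three-set form of submodularity.

*Two teeth.* Number the sets in (6) from 1 to 6. Suppose some four alternating vertices include one from set 1 and one from set 2. The other two lie in different sets among 3 to 6. So exactly one of them belongs to $H'$, for a suitable choice of $H'$ among

$$H\setminus T_2,\qquad H,\qquad H\cup T_2.$$

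The crossing pair $T_1,H'$ has the four vertices in different atoms, and $\sigma(H')\le\sigma(H)+\sigma(T_2)$. The first case therefore applies. The same holds for sets 4 and 5.

We may thus assume that no four alternating vertices use both atoms of a tooth. After relabeling, and complementing $U$ if necessary, $a\in T_1$, $c\in T_2$, $b$ lies in set 3 and $d$ lies in set 6.

If $T_1\not\subset U$, there are $a_1$ in set 1 and $a_2$ in set 2 with exactly one of them in $U$. Then $a_1,a_2,c,d$ or $a_1,a_2,b,c$ are alternating, contrary to our assumption. So $T_1\subset U$, and likewise $T_2\subset U$.

Now $\bar U$ is disjoint from both teeth and contains $b\in H$ and $d\notin H$. Hence $H,T_1,T_2,\bar U$ form a comb with three teeth, and its inequality is the claim. ∎

**LEMMA 4.4.** *Suppose $x$ satisfies all comb inequalities with three teeth. If $\mathcal F$ is a connected family of sets with $\sigma(\mathcal F)<1$, then its members are all consecutive in some cyclic order of $V$.*

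PROOF. This is clear for one or two members. Otherwise choose $U$ with $\mathcal F-U$ connected, and arrange $\mathcal F-U$ by induction. This family has at least four atoms, and the vertices within each atom may be permuted freely.

Call an atom *inside*, *outside* or *mixed* according to its position relative to $U$. By Lemma 4.3, there are no alternating vertices. In particular, at most two atoms are mixed.

- If none is mixed, the inside atoms are consecutive.
- If one is mixed, the remaining atoms form a row. Both types occur in this row, because $U$ crosses a member, so neither $U$ nor $\bar U$ lies within one atom. The type changes only once along the row, since two changes would give alternating vertices.
- If two are mixed, the remaining atoms form two rows, one of which may be void. Neither row contains both types, and no type occurs in both rows, since either event would give alternating vertices.

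In each case, the mixed atoms can be ordered internally so that $U$ is consecutive. ∎

## 5. DESCRIPTION OF THE POLYTOPE

**THEOREM 5.1.** *A point $x\in Q_n$ lies in $\mathrm{OBS}(G_n)$ if and only if it satisfies*

- *the precedence constraints,*
- *the generalized order constraints,*
- *the inequalities of the opposed combs with one tooth,*
- *the inequalities of the opposed combs with two teeth, and*
- *the inequalities of the combs with three teeth.*

PROOF. Necessity was shown in Section 3. Suppose $x$ satisfies the five classes. We must show that no family with total slack below one is an obstruction.

Write $+0\prec v$ for every stop $v$, and $+i\prec-i$ for every customer $i$. We prove the following claim by induction on $|Y|$.

*If $Y\subset V\setminus\{-0\}$, and $\mathcal F$ is a family of subsets of $Y$ with $\sigma(\mathcal F)<1$, then $Y$ has a linear order that respects $\prec$ and in which every member is an interval.*

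This suffices. Given any family, complement the members that contain $-0$, apply the claim with $Y=V\setminus\{-0\}$, and append $-0$ to obtain a feasible route.

The claim is trivial for $|Y|=1$. Otherwise discard repeated members and any member equal to $Y$. Let $W_1,\dots,W_m$ be the vertex sets of the components of the hypergraph $(Y,\mathcal F)$, including isolated vertices.

*Case 1: $m\ge2$.* Repeated use of (4) gives $\sum_l\sigma(W_l)\le\sigma(\mathcal F)<1$. Draw an arc from one component to another if a vertex of the first precedes a vertex of the second under $\prec$.

Suppose there is a directed cycle. If a component on it contains $+0$, the arc entering that component comes from a customer whose destination is inside and whose origin is outside. The component then violates a precedence constraint. If no component on the cycle contains $+0$, the components on it violate a generalized order constraint.

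So the digraph is acyclic. Order the components topologically, and order each one internally by induction.

*Case 2: $m=1$.* The maximal members cover $Y$ and form a connected hypergraph. Two distinct maximal members that meet must cross, since both omit $-0$. They therefore all lie in one component $\mathcal C$ of the crossing graph of $\mathcal F$. This component has at least two members, and its union is $Y$.

Let $W$ be a member outside $\mathcal C$. It is nested with or disjoint from every member of $\mathcal C$. If $W$ contained some $A\in\mathcal C$, it would contain every member crossing $A$, and hence all of $Y$. This is impossible, so $W$ lies within one atom of $\mathcal C$.

Arrange $\mathcal C$ by Lemma 4.4. Let its atoms in cyclic order be $A_0=\bar Y,A_1,\dots,A_r$, and let $g_p$ be the gap following $A_p$. It is enough to show that the list $A_1,\dots,A_r$, or its reverse, respects $\prec$ between different atoms. Each atom can then be ordered internally by induction.

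First suppose $+0\notin Y$, so that both depots lie in $A_0$. If both directions fail, there are customers $i,j$ as in (7). Apply Lemma 4.2 with

$$Z=\{g_0,\ g_p,\ g_{p'},\ g_r\},$$

which has three or four elements. We obtain a comb with one or two teeth and total slack below one.

Its ends lie among $g_0,\dots,g_r$ and include $Z$. So $A_0$ is still an atom, and the stops of each of $i$ and $j$ remain in different atoms, in the same order. The comb is opposed, a contradiction.

Now suppose $+0\in A_p$ with $p\ge1$. If $1<p<r$, then $-0$, a vertex of $A_1$, $+0$ and a vertex of $A_r$ are alternating for $\{+0,-0\}$. This set has slack zero, contradicting Lemma 4.3. After reversing the list if necessary, we therefore have $+0\in A_1$.

If $-i\in A_q$ and $+i\in A_{q'}$ with $1\le q<q'$, apply Lemma 4.2 with $Z=\{g_0,g_q\}$. It gives

$$\sigma(A_1\cup\dots\cup A_q)\le\sigma(\mathcal C)<1,$$

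which violates a precedence constraint. So the list respects $\prec$. ∎

**REMARK 5.2.** Suppose a branching rule requires certain sets to be consecutive, for example by fixing edges to one. By Theorem 5.1, the linear program given by $Q_n$, the five classes and these requirements is feasible exactly when some feasible route meets the requirements.

**REMARK 5.3.** The proof never uses the fact that each stop belongs to only one precedence pair. On the complete graph, it applies to any partial order on the stops, with comparable pairs in place of customers in the definitions of Section 3.

## 6. STRENGTH OF THE CLASSES

### 6.1. Independence

The precedence constraints belong to the integer program of [1]. Each of the other classes adds something to the rest.

**THEOREM 6.1.** *Choose one of the three classes of combs, or the generalized order constraints with a fixed $m\ge2$. For all sufficiently large $n$, some point of $Q_n$ violates a constraint of the chosen kind and satisfies every constraint of any other kind in Theorem 5.1.*

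PROOF. Partition the stops into *cells* $C_0,\dots,C_r$, each of size at least $L$, where $L$ is large. Apart from a few *split* customers specified below, each customer has both stops in one cell. No split customer uses $C_0$. Let $y$ be a fixed weighted graph on the cells whose cuts all exceed 2.

Define $x$ as follows.

- Put $x(+0,-0)=1$.
- Join $+0$ to each origin in $C_0$, and $-0$ to each destination in $C_0$, with weight $2/|C_0|$.
- Spread $y_{ab}$ evenly over the edges between $C_a$ and $C_b$.
- Give the edges within each cell the common weight that makes all degrees 2.

Each stop has weight $O(1/L)$ on the edges leaving its cell.

Let $U$ omit $-0$. Let $k$ be the least number of stops that must be added or removed to turn $U$ into a set $U^*$ that splits no cell. The edges within cells contribute at least $2\min(k,3)-O(1/L)$ to the cutset of $U$. For $k\le2$,

$$x([U:\bar U])\ge2k+y(U^*)+2\theta-O(1/L),\tag{9}$$

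with equality and no error term when $k=0$. Here $y(U^*)$ is the corresponding cut in $y$. The number $\theta$ is 1 if $U^*$ contains $+0$ or $C_0$, and 0 otherwise.

Up to complementation, every set is therefore of one of three types.

- It is *trivial*: a single vertex or $\{+0,-0\}$.
- It is a union of cells from $C_1,\dots,C_r$, with slack at least a positive constant.
- It has slack at least $1-O(1/L)$.

In particular, $x\in Q_n$. For the set of a precedence constraint, the same estimates give cut weight above 4, unless the set is $\{+0,-i\}$ or $\overline{\{-0,+i\}}$. These two have slack exactly one. So all precedence constraints hold.

Every other constraint in Theorem 5.1 has at least two nontrivial members. For large $L$, a violated one thus has no member of the third type. It has no trivial member either, since trivial sets do not occur in generalized order constraints and cross no set of the second type. So only unions of cells and split customers need to be examined.

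*Generalized order.* Take $r=m$ and $y_{0l}=2+1/m$, with all other weights zero. Place $+l$ and $-(l+1)$ in $C_l$, with indices modulo $m$. The only unions with slack below one are the single cells, each with slack $1/(2m)$. They do not cross, and the only generalized order constraint among them uses all $m$. It is violated.

*One tooth.* Let $y$ be the cycle $C_0C_1C_2C_3$ with weights $1.4$. Place $+1\in C_1$, $-1,-2\in C_2$ and $+2\in C_3$. The opposed comb $C_1\cup C_2$, $C_2\cup C_3$ has total slack $0.8$. Any three unions have total slack at least $1.2$. No generalized order constraint is available, since both split destinations lie in one cell.

*Two teeth.* Let $y$ be the cycle $C_0C_1C_2C_3C_4$, with $y_{23}=0.6$ and the other weights $1.6$. Place $+1,-1,-2,+2$ in $C_1,C_2,C_3,C_4$, respectively. The handle $C_2\cup C_3$ and the teeth $C_1\cup C_2$, $C_3\cup C_4$ form an opposed comb of total slack $0.8$.

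Unions with slack below one are arcs of the cycle. They cannot form a comb with three teeth. They cannot form a generalized order constraint either, since one of its sets would contain $C_1$ and $C_3$ but neither $C_0$ nor $C_2$. An opposed comb with one tooth must cut all four edges of weight $1.6$, so its total slack is at least $1.2$.

*Three teeth.* Let $y$ be a triangular prism, with weight $0.55$ on the two triangles and $1.1$ on the other three edges. Split no customer. A triangle, with the three heavy edges as teeth, gives total slack $0.95$. The other classes require split customers. ∎

### 6.2. A Facet with One Tooth

**THEOREM 6.2.** *For $n\ge4$, inequality (8) defines a facet of $\mathrm{PDP}(G_n)$.*

PROOF. By [4], $\dim\mathrm{PDP}(G_n)=2n^2-n-2$ for $n\ge2$, so (1) spans all equations of the polytope. Let $\alpha x=\beta$ hold for every route that is tight in (8). Let $G'$ be the graph of customers $3,\dots,n$. Inserting the string $+1,+2,-1,-2$ anywhere along a route of $G'$ gives a tight route.

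Two routes of $G'$ that differ by exchanging adjacent stops traverse some edge other than $(+0,-0)$ in the same direction. Inserting the string there shows that $\alpha$ has the same value on both. Such exchanges connect all routes of $G'$. After subtracting a combination of (1), we may therefore assume that $\alpha$ vanishes on $G'$.

It follows that $\alpha(u,+1)+\alpha(-2,v)$ is constant over the ordered pairs $(u,v)$ that are successive on the path of some route of $G'$. These pairs form a connected bipartite graph. Hence $\alpha(u,+1)$ does not depend on $u$, and $\alpha(-2,v)$ does not depend on $v$. By symmetry, the same holds for $+2$ and $-1$. Subtracting the degree equations of these four stops leaves only the six coefficients among them.

Now insert one of $+1,+2$ by itself. Later on the route, insert the other, immediately followed by $-1,-2$ in either order. These routes are tight. So the four edges from $\{+1,+2\}$ to $\{-1,-2\}$ have a common coefficient $\lambda$, and $\lambda+\alpha(-1,-2)=\beta$.

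The string $+1,+2,-1,-2$ gives $\alpha(+1,+2)=0$. The tight string $+1,-1,+2,-2$ gives $\beta=3\lambda$. Thus the equation is a multiple of (8). Finally, inserting the four stops in four different places gives a route that is not tight. ∎

### 6.3. Chvátal Rank

Comb inequalities follow from the subtour constraints by one round of Chvátal cuts. Obstructions involving customers can require many rounds, even when all TSP facets are given.

**THEOREM 6.3.** *Let $P$ be the convex hull of the Hamiltonian cycles of $G_n$ through $(+0,-0)$, intersected with the precedence constraints. For $n\ge8$, the generalized order constraint*

$$x(+1,-2)+x(+2,-1)\le1$$

*has Chvátal rank at least $\lfloor n/2\rfloor-3$ with respect to $P$.*

PROOF. Put $k=\lfloor n/2\rfloor-2$. Choose distinct origins $u_j,v_j$, for $0\le j\le k$, from customers $3,\dots,n$. Fix the paths

$$-0,\ +0,\ u_0\qquad\text{and}\qquad u_k,\ +1,\ -2,\ -1,\ +2,\ v_k.$$

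Also fix a path from $v_0$ to $-0$ through the unused origin, if there is one, and then through $-3,\dots,-n$.

For $z\in[0,1]^k$, define $x(z)$ by giving weight 1 to these paths, weight $1-z_j$ to $(u_{j-1},u_j)$ and $(v_{j-1},v_j)$, and weight $z_j$ to $(u_{j-1},v_j)$ and $(v_{j-1},u_j)$. For integer $z$, this is a Hamiltonian cycle that respects customers $3,\dots,n$. Every $x(z)$ violates the stated inequality.

Let $U$ define a precedence constraint. Its slack is affine in $z$. If the constraint fails somewhere on the cube, it has slack zero at an integer point $z^*$. Then $U$ is an initial segment of that tour ending among the stops of customers 1 and 2. So it contains exactly one of $u_j,v_j$ for each $j$, and its slack at $z$ is $\|z-z^*\|_1$.

Let $F_j$ be the set of points $x(z)$ for which $j$ coordinates of $z$ equal $1/2$ and the rest are integer. We have shown that $F_2\subset P$.

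We finish with the argument of Chvátal, Cook and Hartmann [11]. Let $\alpha$ be integer, suppose $\alpha x\le\beta$ on $F_j$, and take $x(z)\in F_{j+1}$. This point is a midpoint of two points of $F_j$. If $\alpha x(z)$ is an integer, it is therefore at most $\lfloor\beta\rfloor$. Otherwise, rounding a suitable coordinate of $z$ raises the value by at least $1/2$, and again $\alpha x(z)\le\lfloor\beta\rfloor$.

By induction, $F_k$ lies in the $(k-2)$nd Chvátal closure of $P$. The rank is thus at least $k-1$. ∎

## 7. SEPARATION ALGORITHM

For disjoint nonempty sets $A,B$, put

$$\mu(A,B)=\min\{\sigma(U)\mid A\subset U\subset\bar B\}.$$

This value is found by one maximum flow computation. We treat combs by fixing a few vertices, as Carr [12] does for the TSP. We then turn the separation algorithm into a compact formulation in the manner of [13].

**THEOREM 7.1.** *The separation problem for $\mathrm{OBS}(G_n)$ can be solved in polynomial time. Moreover, $\mathrm{OBS}(G_n)$ is the projection of a polyhedron with $O(n^8)$ variables and constraints.*

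PROOF. The subtour and precedence constraints say that

$$\mu(\{+0\},\{v\})\ge0,\qquad\mu(\{+0,-i\},\{-0,+i\})\ge1$$

for all $v\ne+0$ and all $i$.

For each comb in Theorem 5.1, choose a set $W$ of witnesses. With two or three teeth, take a vertex from $T\cap H$ and from $T\setminus H$ for each tooth $T$. With one tooth, take a vertex from each atom. For an opposed comb, add the depots and the stops of the two customers in (7).

The argument of Section 3.2 applies to the cyclic order that a route induces on $W$. So every family with the same intersections with $W$ is an obstruction. Hence

$$\sum_U\mu(U\cap W,\ W\setminus U)\ge1,\tag{10}$$

summed over the members of the comb, is valid for $\mathrm{OBS}(G_n)$ and implies the comb inequality. There are only $O(n^6)$ distinct conditions (10), each with at most four terms.

For distinct customers $i,j$, put

$$w(i,j)=\mu(\{+i,-j\},\{+j,+0,-0\}).$$

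We require every directed cycle $i_1,\dots,i_m$ on the customers to have $w$-length at least one. This implies the generalized order constraints.

The requirement is also valid for $\mathrm{OBS}(G_n)$. Let $U_l$ attain $w(i_l,i_{l+1})$, and suppose all these sets are consecutive on a feasible route. The stop $+i_{l+1}$ lies outside $U_l$ and precedes $-i_{l+1}\in U_l$. It therefore precedes all of $U_l$, including $+i_l$. This cannot hold for every $l$, so the sets form an obstruction. One shortest cycle computation tests the requirement.

By Theorem 5.1, these conditions and (1), with $x\ge0$, define $\mathrm{OBS}(G_n)$. When one fails, the minimizing sets give a violated inequality.

For the extended formulation, replace each value $\mu(A,B)$ by a variable $\lambda\ge0$. Require a flow of value $2\lambda+2$ from $A$ to $B$ under capacities $x$. This expresses $\lambda\le\mu(A,B)$ with $O(n^2)$ variables and constraints.

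Let $\lambda_{ij}$ be the variable for $w(i,j)$. Express the cycle condition by

$$d_{ij}\le\lambda_{ij},\qquad d_{ik}\le d_{ij}+\lambda_{jk},\qquad d_{ij}+\lambda_{ji}\ge1$$

for distinct indices. These inequalities force every cycle to have length at least one. Conversely, shortest path distances satisfy them whenever the cycle condition holds. The total size is $O(n^8)$. ∎

The sets found by the shortest cycle computation may overlap. If a constraint with disjoint sets is wanted, as in [1], it can also be found exactly.

**THEOREM 7.2.** *Given $x\in Q_n$, one can find in polynomial time a most violated generalized order constraint over all $m\ge2$, or determine that none is violated.*

PROOF. Every set in a violated constraint has cut weight below 4, which is twice the minimum cut. All cuts of weight below a fixed multiple of the minimum can be listed in polynomial time [14]. List the sets of slack below one that contain no depot.

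For each listed set $U_1$, form a digraph whose nodes are $U_1$ and the listed sets disjoint from it. Give each node its slack as weight. Draw an arc between distinct nodes when the first contains the origin and the second the destination of some customer. Find a cycle of least weight through $U_1$. Every violated generalized order constraint containing $U_1$ is such a cycle.

Suppose two sets on the cycle meet. Neither is $U_1$. Replace both by their union, and delete the sets between them on the part of the cycle that avoids $U_1$. Successive sets are still linked by customers, and by (4) the weight does not increase.

Repeating this step leaves $U_1$ and at least one other set, all disjoint. They define a generalized order constraint. Take the best result over all $U_1$. ∎

These algorithms have not been implemented, and the degree of the polynomial in Theorem 7.1 is high. We also do not claim that $\mathrm{OBS}(G_n)$ equals $\mathrm{PDP}(G_n)$. Inequalities that force several units of slack, such as combs with five teeth and the order matching constraints with many teeth in [4], are not of the form (5). Whether the valid inequalities $\sigma(\mathcal F)\ge2$ for the PDP have a comparable description is left open.
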